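# Smooth Gap Functions without Spurious Stationary Points for Monotone Mixed Variational Inequalities and Equilibrium Problems

Claude

*Autonomous unpublished manuscript*

## Abstract

We reformulate every monotone mixed variational inequality with a $C^1$ operator, over an arbitrary closed convex set, as the minimization of a single $C^1$ function whose stationary points are exactly the solutions. One value of this function needs one value of the operator. The regularized gap and the D-gap lack this property, and the Fischer–Burmeister function provides it only for special sets. Our function has a closed form on every closed convex cone, satisfies a gradient inequality of the kind enjoyed by convex functions, and is coercive exactly when the solution set is nonempty and bounded. A second construction is globally equivalent to the squared natural residual. As a consequence, scaled gradient projection with a non-monotone line search applies to merely monotone problems under arbitrary bounded changes of the metric, and we give sublinear and R-linear rates. A derivative-free descent step attains the optimal first-order complexity up to a logarithm. We also prove that the exponent in the gradient inequality is optimal and that no reformulation of this kind exists for pseudomonotone operators.

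**Keywords**: monotone variational inequality; equilibrium problem; gap function; Fischer–Burmeister function; variable metric; non-monotone line search.

**AMS Subject Classification**: 47J20; 65K15; 90C33; 47H05.

## 1. Introduction

Consider a nonempty closed convex set $K\subseteq\mathbb R^n$, an operator $F$, and a proper lower semicontinuous convex function $\varphi$ on $K$. A point $x^*\in K$ solves the *mixed variational inequality* if
$$\langle F(x^*),y-x^*\rangle+\varphi(y)-\varphi(x^*)\ge0\qquad\forall\,y\in K.\tag{MVI}$$
The case $\varphi=0$ is the *variational inequality* (VI). For a bifunction $G$ vanishing on the diagonal, $x^*\in K$ solves the *equilibrium problem* if
$$G(x^*,y)\ge0\qquad\forall\,y\in K.\tag{EP}$$

Gap functions turn these problems into minimization problems [2–6], so that the methods of smooth optimization can be used. Such methods find stationary points. The reformulation is therefore reliable only if it has no *spurious* stationary points, meaning stationary points that are not solutions. For the regularized gap and the D-gap this holds when $\nabla F$ is positive definite. It fails for monotone $F$, even for the linear program $\min\{x:x\ge0\}$ (Example 2.5).

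Alshahrani [1] recently combined gap descent with variable-metric scaling and a modified non-monotone line search. That analysis rests on strong monotonicity, and the method does not converge on the merely monotone Nash–Cournot problem tested there. The variable-metric theorem in [1] drops the line search and requires summable changes of the metric. Convex minimization suffers from none of these restrictions, because its objective does not depend on the metric and has no spurious stationary points. We ask whether monotone problems have such an objective, computable from $x$ and $F(x)$ alone.

Three lines of work bear on the question.

For complementarity problems on the orthant the answer is the Fischer–Burmeister function [7–9]. It has analogues for boxes [10], the semidefinite cone [11] and the second-order cone [12]. Luo and Tseng [13] added a term in $\langle x,F(x)\rangle$ to bound the level sets. These constructions use coordinates or a Jordan product. Reformulations through the Karush–Kuhn–Tucker system need explicit constraints and multipliers [14]. We know of no earlier answer for a general convex set, or even a general convex cone.

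On general sets, Zhu and Marcotte [15], Solodov and Tseng [16], and Bigi and Passacantando [17] descend on a family of gap functions and change the function when progress stalls. Gradient inequalities for a fixed D-gap are available under additional assumptions on $F$ [18]. The dual gap function is convex, but each of its values is a global maximization involving $F$ on all of $K$.

Variable metrics and quasi-Newton steps have also been used for monotone problems by other means, for instance by controlling the variation of the metric [19] or by regularizing each subproblem [20].

We answer the question affirmatively. When $K$ is a closed convex cone with dual cone $K^*$ and $\varphi=0$, the objective is $\frac12\psi^2$, where
$$\psi(x)=\langle x,F(x)\rangle+\sqrt{\langle x,F(x)\rangle^2+\operatorname{dist}(x,K)^2+\operatorname{dist}(F(x),K^*)^2}.\tag{1}$$
In general, $\psi$ is Auchmuty's Fenchel–Young gap [2], smoothed with a parameter that is set by the gap value itself. Equivalently, it is the maximum of a ratio. The passage between these two forms is Dinkelbach's [21], and ratios with a quadratic denominator appear in Neumaier's subgradient method for convex minimization [22]. Linking a smoothing parameter to a residual is familiar from smoothing Newton methods [23], where the parameter is an additional iterate.

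Our contributions are the following.

1. For every monotone problem, the stationary points of $\frac12\psi^2$ are exactly the solutions. For each solution $x^*$ there is an explicit constant $\Lambda$ with
$$\psi(x)\le(\|x-x^*\|+\Lambda)\,\|\nabla\psi(x)\|$$
at every non-solution $x$. A convex function with minimum zero satisfies this inequality with $\Lambda=0$. The sublevel sets of $\psi$ are bounded if and only if the solution set is nonempty and bounded (Theorem 3.4).
2. A second function carries the main properties of the Fischer–Burmeister merit function to all mixed problems. It has no spurious stationary points, is equivalent to the squared natural residual, and has a globally Lipschitz gradient in the pair $(x,F(x))$ (Theorem 3.7).
3. Scaled gradient projection with the line search of [1] drives $\psi$ to zero on every solvable monotone problem, for arbitrary uniformly bounded metrics. We give rates for both functions, including an R-linear rate for equilibrium problems (Theorems 5.2 and 5.3, Corollary 5.6).
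4. A derivative-free descent step reaches $\psi\le\varepsilon$ with $O(\varepsilon^{-1}\log\varepsilon^{-1})$ operator evaluations (Theorem 5.5).
5. Monotonicity cannot be weakened to pseudomonotonicity, and the exponent of $\psi$ in item 1 cannot be lowered (Section 6).

Section 2 collects the tools, and Section 3 constructs the two functions. Sections 4 and 5 state and analyse the algorithm. Section 6 proves sharpness, and Section 7 concludes.

## 2. Preliminaries

### 2.1 Scaling and proximal maps

For $\mu\ge1$, let $\mathfrak D_\mu$ denote the symmetric matrices with spectrum in $[1/\mu,\mu]$. We write $P_{X,\mathcal D^{-1}}$ for the projection onto $X$ in the norm $\langle\cdot,\mathcal D^{-1}\cdot\rangle^{1/2}$. A map is $C^{1,1}$ if its derivative is locally Lipschitz.

Let $h$ equal $\varphi$ on $K$ and $+\infty$ elsewhere, and let $h^*$ be its conjugate. The solution set of (MVI) is
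$$S=\{x:-F(x)\in\partial h(x)\}.$$
We use standard facts of convex analysis from [24]. The Moreau envelope is
$$e_\tau h(x)=\min_y\Big\{h(y)+\tfrac1{2\tau}\|x-y\|^2\Big\}=\max_u\Big\{\langle x,u\rangle-h^*(u)-\tfrac\tau2\|u\|^2\Big\}.$$
The minimizer is $\operatorname{prox}_{\tau h}(x)$, and the maximizer is $(x-\operatorname{prox}_{\tau h}(x))/\tau$.

For $\gamma>0$ set
$$r_\gamma(x,v)=x-\operatorname{prox}_{\gamma h}(x-\gamma v),\qquad\text{so that}\qquad r_\gamma/\gamma-v\in\partial h(x-r_\gamma).\tag{2}$$
The *natural residual* $r=r_1$ vanishes exactly when $-v\in\partial h(x)$.

### 2.2 Monotonicity

**Assumption 2.1.** The set $X\supseteq K$ is closed and convex. The operator $F$ is $C^1$ on an open set containing $X$, and $\langle F(x)-F(y),x-y\rangle\ge0$ for all $x,y\in X$.

This assumption is in force in Sections 3–5, except where we say otherwise. The choice $X=\mathbb R^n$ gives unconstrained reformulations, while $X=K$ uses monotonicity only on the feasible set. In either case,
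$$\langle d,\nabla F(x)d\rangle\ge0\qquad\text{whenever }x,\ x+d\in X.\tag{3}$$

**Remark 2.2 (Equilibrium problems).** Let $G$ be $C^2$ near $X\times X$, convex in its second argument, and zero on the diagonal. Put $F(x)=\nabla_2G(x,x)$. A point $x\in K$ solves (EP) exactly when it minimizes $G(x,\cdot)$ over $K$, that is, when it solves the VI for $F$. Convexity gives $\langle F(x),y-x\rangle\le G(x,y)$, and hence
$$\langle F(x)-F(y),x-y\rangle\ge-G(x,y)-G(y,x).$$
So $F$ is monotone if $G$ is monotone, meaning $G(x,y)+G(y,x)\le0$. Likewise, $F$ is strongly monotone if $G(x,y)+G(y,x)\le-c\|x-y\|^2$ for some $c>0$.

### 2.3 Gap functions

**Definition 2.3.** A *pointwise merit function* for $h$ is a continuous function $P:\mathbb R^n\times\mathbb R^n\to[0,\infty)$ that vanishes exactly where $-v\in\partial h(x)$ and is $C^1$ elsewhere.

Thus $P$ is chosen without reference to $F$, and $x\mapsto P(x,F(x))$ vanishes exactly on $S$. The classical example is the D-gap [4, 5, 25]. We use it with the parameters $1$ and $2$:
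$$g_{12}=g_2-g_1,\qquad g_\gamma(x,v)=\max_y\Big\{\langle v,x-y\rangle-h(y)-\tfrac1{2\gamma}\|x-y\|^2\Big\}.$$

**Lemma 2.4 (cf. [5, 25]).** The gradient of $g_{12}$ is Lipschitz with an absolute constant. The function $\omega=\sqrt{g_{12}}$ satisfies $\frac12\|r\|\le\omega\le\|r\|$. Where $\omega>0$, its partial gradients $a=\nabla_x\omega$ and $b=\nabla_v\omega$ satisfy
$$\|a-b\|\le\|a+b\|,\qquad \tfrac12\le\|a+b\|\le1.\tag{4}$$

**Proof.** The maximizer in $g_\gamma$ is $x-r_\gamma$. Danskin's theorem gives
$$\nabla_xg_{12}=r_1-\tfrac12r_2,\qquad\nabla_vg_{12}=r_2-r_1.$$
These maps are Lipschitz because proximal maps are nonexpansive. By (2) and monotonicity of $\partial h$, their inner product is nonnegative. This proves the first part of (4). It also gives
$$\|r_1\|^2+\tfrac12\|r_2\|^2\le\tfrac32\|r_1\|\|r_2\|,$$
and so $\|r_2\|\le2\|r_1\|$. Inserting each maximizer into the other maximization yields
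$$\tfrac14\|r_1\|^2\le g_{12}\le\tfrac14\|r_2\|^2\le\|r_1\|^2.$$
The remaining claims follow, since $a+b=r_2/(4\omega)$. ∎

**Example 2.5.** Let $K=[0,\infty)$, $\varphi=0$ and $F\equiv1$, so that $S=\{0\}$. For $x>\gamma$ we have $g_\gamma(x,1)=\gamma/2$ and $r_\gamma(x,1)=\gamma$. Every regularized gap, every D-gap and the squared natural residual are therefore constant on a half-line of non-solutions.

## 3. Self-regularized gap functions and stationarity characterizations

The gradient of $P(x,F(x))$ is $\nabla_xP+\nabla F(x)^\top\nabla_vP$. If $F$ is monotone on $\mathbb R^n$, its inner product with $\nabla_vP$ is at least $\langle\nabla_xP,\nabla_vP\rangle$. For the D-gap this last quantity is only nonnegative. Both constructions below make it strictly positive wherever $P>0$.

### 3.1 The fractional gap

For $z=(y,u)\in\mathbb R^n\times\mathbb R^n$ put $w(z)=\frac12(1+\|y\|^2+\|u\|^2)$ and
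$$\begin{aligned}\ell(x,v;z)&=\langle x-y,v\rangle+\langle x,u\rangle-h(y)-h^*(u)\\&=\langle x-y,v+u\rangle-\big[h(y)+h^*(u)-\langle y,u\rangle\big].\end{aligned}\tag{5}$$
The first line shows that $\ell$ is concave in $z$. The bracket in the second line is nonnegative and vanishes exactly when $u\in\partial h(y)$.

**Definition 3.1.** The *fractional gap* is
$$\Psi(x,v)=\sup_z\frac{\ell(x,v;z)}{w(z)},\qquad\psi(x)=\Psi(x,F(x)).$$

The supremum is finite because $h$ and $h^*$ have affine minorants.

**Proposition 3.2.**

(i) $\Psi\ge0$, and $\Psi(x,v)=0$ if and only if $-v\in\partial h(x)$.

(ii) If $\Psi(x,v)>0$, it is the unique positive root $\tau$ of
$$E(x,v,\tau):=\langle x,v\rangle+e_\tau h(x)+e_\tau h^*(-v)-\tfrac\tau2=0.\tag{6}$$
The supremum is then attained at the unique point $z=(y,u)$ given by
$$y=\operatorname{prox}_{h/\tau}(-v/\tau),\qquad u=(x-\operatorname{prox}_{\tau h}(x))/\tau,\tag{7}$$
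and
$$\ell(x,v;z_0)+\tfrac\tau2\|z-z_0\|^2\le\tau\,w(z_0)\qquad\text{for all }z_0.\tag{8}$$

(iii) $\Psi$ is locally Lipschitz. It is $C^1$ on $\{\Psi>0\}$, where
$$\nabla_x\Psi=\frac{v+u}{w(z)},\qquad\nabla_v\Psi=\frac{x-y}{w(z)},\qquad\langle\nabla_x\Psi,\nabla_v\Psi\rangle\ge\frac{\Psi}{w(z)}>0.\tag{9}$$

(iv) $\Psi^2$ is $C^{1,1}$ on $\mathbb R^{2n}$.

**Proof.** (i) By (2), the point $z_r=(x-r,\,r-v)$ lies in the graph of $\partial h$. Hence $\ell(x,v;z_r)=\|r\|^2$, and
$$\|r(x,v)\|^2\le\Psi(x,v)\,w(z_r).\tag{10}$$
So $\Psi\ge0$, and $\Psi=0$ forces $r=0$. Conversely, if $-v\in\partial h(x)$, then $\sup_z\ell=\langle x,v\rangle+h(x)+h^*(-v)=0$, so $\Psi=0$.

(ii) The dual formula for the envelope gives
$$E(x,v,\tau)=\max_z\{\ell(x,v;z)-\tau w(z)\}.$$
The objective is $\tau$-strongly concave, and its maximizer is (7), which is continuous in $(x,v,\tau)$. By Danskin's theorem, $E$ is $C^1$ for $\tau>0$, with
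$$\nabla_xE=v+u,\qquad\nabla_vE=x-y,\qquad\partial_\tau E=-w(z)<0.$$
By the definition of $\Psi$, we have $E>0$ exactly when $\tau<\Psi$. Thus a positive $\Psi$ is the unique root. Inequality (8) is strong concavity at a maximizer with value zero.

(iii) The implicit function theorem gives the gradients in (9). The inequality in (9) holds because $\langle x-y,v+u\rangle\ge\ell(x,v;z)=\Psi w(z)$.

Now let $p=(x,v)$ range over a ball, so that $z_r$ is bounded. Taking $z_0=z_r$ in (8) gives $\|z-z_r\|^2\le2w(z_r)$. When $\Psi=0$, the supremum is attained at $z_r$ itself. The supremum can therefore be restricted to a fixed bounded set of points $z$ at which $\ell$ is finite. The corresponding functions $\ell(\cdot\,;z)/w(z)$ are uniformly Lipschitz on the ball, and hence so is $\Psi$.

(iv) Since $\Psi$ is locally Lipschitz, $\frac12\Psi^2$ has gradient zero on $\{\Psi=0\}$. Elsewhere its gradient is $\Psi\,\Gamma(p,z)$, where $\Gamma(p,z)=(v+u,x-y)/w(z)$ is a smooth map.

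Take $p,p'$ in a ball, with values $\tau,\tau'$ of $\Psi$. If $\tau'=0$, the two gradients differ by at most $C\tau\le C'\|p-p'\|$. If $\tau,\tau'>0$, let $z,z'$ be the maximizers. Adding the two strong concavity inequalities gives
$$\begin{aligned}\tfrac{\tau+\tau'}2\|z-z'\|^2&\le\langle x-x',u-u'\rangle-\langle v-v',y-y'\rangle-(\tau-\tau')\big(w(z)-w(z')\big)\\&\le C\|p-p'\|\,\|z-z'\|.\end{aligned}$$
Hence $\tau\|z-z'\|\le2C\|p-p'\|$. Since $\Gamma$ is bounded and Lipschitz on bounded sets, $\|\tau\Gamma(p,z)-\tau'\Gamma(p',z')\|\le C'\|p-p'\|$. ∎

Once $F(x)$ is known, computing $\psi(x)$ amounts to solving the strictly decreasing scalar equation (6). Each trial value of $\tau$ costs two proximal steps and no further evaluation of $F$.

**Example 3.3 (Cones).** If $K$ is a cone and $\varphi=0$, equation (6) becomes
$$\tau^2-2\langle x,v\rangle\tau-\operatorname{dist}(x,K)^2-\operatorname{dist}(v,K^*)^2=0.$$
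Its larger root gives (1). In Example 2.5 we obtain $\psi(x)=2x$ for $x\ge0$.

For $x\in X\setminus S$, let $z(x)=(y(x),u(x))$ be the maximizer (7) at $v=F(x)$. For $x^*\in S$, set
$$\Lambda=\sqrt{1+\|x^*\|^2+\|F(x^*)\|^2}.$$
A point $x\in X$ is *stationary* for a function $f$ over $X$ if $\langle\nabla f(x),x'-x\rangle\ge0$ for all $x'\in X$.

**Theorem 3.4 (An objective function for monotone problems).** Under Assumption 2.1 the following hold.

(i) For $x\in X\setminus S$ we have $y(x)\in K$ and
$$\langle\nabla\psi(x),\,y(x)-x\rangle\le-\psi(x).\tag{11}$$
In particular, the stationary points of the $C^1$ function $\frac12\psi^2$ over $X$ are exactly the solutions of (MVI).

(ii) If $x^*\in S$ and $x\in X\setminus S$, then $\|y(x)-x^*\|\le\Lambda$, $w(z(x))\le2\Lambda^2$, and
$$\psi(x)\le(\|x-x^*\|+\Lambda)\,\|\nabla\psi(x)\|.\tag{12}$$

(iii) All sublevel sets of $\psi$ in $X$ are bounded if and only if $S$ is nonempty and bounded.

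(iv) If $F$ is affine, these sublevel sets are convex.

**Proof.** (i) By (7), $y=y(x)\in\operatorname{dom}h\subseteq K$. With $d=y-x$, formulas (9) and (3) give
$$\langle\nabla\psi(x),d\rangle=-\frac{\langle x-y,F(x)+u\rangle+\langle d,\nabla F(x)d\rangle}{w(z)}\le-\psi(x).$$
So non-solutions are not stationary. Solutions are global minimizers.

(ii) Put $z^*=(x^*,-F(x^*))$. Then $2w(z^*)=\Lambda^2$, and
$$\ell(x,F(x);z^*)=\langle x-x^*,F(x)-F(x^*)\rangle\ge0.\tag{13}$$
Hence (8) gives $\|z(x)-z^*\|\le\Lambda$. It follows that
$$2w(z(x))\le1+(\|z^*\|+\Lambda)^2\le4\Lambda^2.$$
Inequality (12) follows from (11) and the Cauchy–Schwarz inequality.

(iii) If the sublevel sets are bounded, $\frac12\psi^2$ has a minimizer over $X$. By (i) it is a solution, and $S=\{\psi=0\}$ is bounded.

Conversely, let $x^*\in S$, and suppose that $x_j\in X$ satisfy $\psi(x_j)\le C$ and $\|x_j\|\to\infty$. We show that $S$ is unbounded. We may assume $x_j/\|x_j\|\to e$. For all $x\in X$ and $u\in\partial h(y)$, monotonicity and (5) give
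$$\langle x-y,F(y)+u\rangle\le\langle x-y,F(x)+u\rangle\le\psi(x)\,w(y,u).$$
Taking $x=x_j$, dividing by $\|x_j\|$ and passing to the limit gives $\langle e,F(y)+u\rangle\le0$. Taking $x=x^*$ gives $\langle x^*-y,F(y)+u\rangle\le0$. So for $s\ge0$ the point $p=x^*+se$ satisfies
$$\langle p-y,F(y)+u\rangle\le0\qquad\text{whenever }u\in\partial h(y).\tag{14}$$

Let $B$ be the closed ball of radius $s+1$ about $x^*$, with indicator function $\iota_B$. By Brouwer's theorem, the map $y\mapsto\operatorname{prox}_{h+\iota_B}(p-F(y))$ has a fixed point $y\in K\cap B$. Thus $u:=p-F(y)-y$ belongs to $\partial(h+\iota_B)(y)$. Monotonicity of $F$ and of this subdifferential, applied at $y$ and $x^*$, gives $\langle p-y,y-x^*\rangle\ge0$. Hence $\|y-x^*\|\le s$, so $y$ is interior to $B$ and $u\in\partial h(y)$. Now (14) reads $\|p-y\|^2\le0$. Therefore $y=p$ and $-F(p)\in\partial h(p)$. So $S$ contains a ray.

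(iv) For $\tau>0$ we have $\psi(x)\le\tau$ exactly when $E(x,F(x),\tau)\le0$. If $F$ is affine and monotone on $X$, every term of (6) is convex in $x\in X$. The zero sublevel set is the intersection of these sets. ∎

**Remark 3.5.** (a) *Accuracy.* For $u\in\partial h(x)$ and $y\in K$, Definition 3.1 gives
$$\langle F(x),x-y\rangle+\varphi(x)-\varphi(y)\le\psi(x)\,w(y,u).$$
For a VI we may take $u=0$ at every $x$, since $h^*(0)=0$. Then
$$\langle F(x),x-y\rangle\le\tfrac12(1+\|y\|^2)\,\psi(x)\qquad\forall\,y\in K.\tag{15}$$
Thus $\psi$ controls the classical gap. By (10) it also controls the squared natural residual on bounded sets.

(b) *The reference point.* The weight $w$ singles out the origin, and some such choice is unavoidable. For $K=\mathbb R^n$ and $\varphi=0$, a translation-invariant merit function depends only on $v$, so it is locally constant wherever $F$ is.

(c) *Monotone inclusions.* For a maximal monotone operator $A$ in place of $\partial h$, replace $h(y)+h^*(u)$ in (5) by the Fitzpatrick function of $A$ [26]. This function is convex and lower semicontinuous, dominates $\langle y,u\rangle$, and equals it on the graph of $A$. Its definition gives $\ell(x,v;\cdot)\le0$ when $-v\in Ax$. The same proofs then give (8), (9) and, for $X=\mathbb R^n$, (11) and (12) for the inclusion $0\in F(x)+Ax$.

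On product sets, (9) also gives a block version of the $P_0$ theorem of Facchinei and Soares [9]. Monotonicity is not assumed here.

**Corollary 3.6.** Let $h(x)=\sum_ih_i(x_i)$, let $\Psi_i$ be the fractional gap of $h_i$, and let $F$ be $C^1$ on $\mathbb R^n$. Suppose $x$ is a stationary point of $\frac12\sum_i\Psi_i(x_i,F_i(x))^2$ over $\mathbb R^n$. If every $b\ne0$ has a block $b_i\ne0$ with $\langle b_i,(\nabla F(x)^\top b)_i\rangle\ge0$, then $x\in S$.

**Proof.** Let $(a_i,b_i)$ be the gradient of $\frac12\Psi_i^2$ at $(x_i,F_i(x))$. It is zero if $\Psi_i=0$, and $\langle a_i,b_i\rangle>0$ otherwise. Stationarity means $a=-\nabla F(x)^\top b$. Hence $\langle b_i,(\nabla F(x)^\top b)_i\rangle<0$ for every nonzero block $b_i$. The hypothesis forces $b=0$, so every $\Psi_i$ vanishes. ∎

### 3.2 A residual-equivalent gap

The Fischer–Burmeister merit function is globally equivalent to $\|r\|^2$. This property cannot be combined with Theorem 3.4(iii), since the residual is bounded for $K=\mathbb R$ and $F=\tanh$. We therefore give a second construction, which evaluates the D-gap at a pair displaced by an amount proportional to the result.

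Fix $R\ge0$. For $\rho>0$ and $t\in\mathbb R^n$ set
$$W=\sqrt{R^2+\rho^2+\|t\|^2},\qquad\zeta(\rho,t)=\frac{\rho\,t}{2W},\qquad\zeta(0,t)=0.$$
Define $\rho=\rho(x,v)\ge0$ by the scalar equation
$$\rho=\omega\big(x-\zeta(\rho,t),\ v+\zeta(\rho,t)\big),\qquad t=x-v.\tag{16}$$
Put $\Theta=\frac12\rho^2$ and $\theta(x)=\Theta(x,F(x))$.

**Theorem 3.7 (A Fischer–Burmeister function for every convex set).** The right side of (16) is a $\frac12$-contraction in $\rho\in[0,\infty)$, so $\Theta$ is well defined. It has the following properties.

(i) $\frac1{18}\|r\|^2\le\Theta\le2\|r\|^2$ on $\mathbb R^{2n}$.

(ii) $\Theta$ is $C^1$, and $\nabla\Theta$ is globally Lipschitz with an absolute constant.

(iii) $\langle\nabla_x\Theta,\nabla_v\Theta\rangle>0$ wherever $\Theta>0$.

(iv) If $X=\mathbb R^n$, then at every $x\notin S$,
$$\|\nabla\theta(x)\|\ge\frac{R^2+\rho^2}{6W^3}\,\theta(x)>0.\tag{17}$$
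If in addition $\langle d,\nabla F(x)d\rangle\ge m\|d\|^2$ for all $d$, with $m>0$, and $\|\nabla F(x)\|\le L$, then
$$\|\nabla\theta(x)\|^2\ge\frac{2m^2}{9(1+m+L)^2}\,\theta(x).\tag{18}$$

(v) If $K$ is a cone, $\varphi=0$ and $R=0$, then $\Theta$ is positively homogeneous of degree two.

**Proof.** Differentiation gives
$$\partial_\rho\zeta=\frac t{2W}\Big(1-\frac{\rho^2}{W^2}\Big),\qquad Z:=\partial_t\zeta=\frac\rho{2W}\Big(I-\frac{tt^\top}{W^2}\Big).\tag{19}$$
Thus $\|\partial_\rho\zeta\|\le\frac12$. The symmetric matrix $2Z$ has its spectrum in $[\nu,1]$, where $\nu=\rho(R^2+\rho^2)/W^3$. By (4) and continuity, $\zeta\mapsto\omega(x-\zeta,v+\zeta)$ is $1$-Lipschitz. This proves the contraction claim.

(i) Comparing (16) with its value at $\zeta=0$ gives $|\rho-\omega(x,v)|\le\rho/2$. Lemma 2.4 then yields $\frac13\|r\|\le\rho\le2\|r\|$.

(iii) Suppose $\rho>0$, and let $(a,b)$ be the gradient of $\omega$ at the displaced pair in (16). By the implicit function theorem, $\rho$ is $C^1$ near $(x,v)$, with
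$$\nabla_x\rho=\chi\big(a-Z(a-b)\big),\qquad\nabla_v\rho=\chi\big(b+Z(a-b)\big),\tag{20}$$
where $\chi=(1+\langle a-b,\partial_\rho\zeta\rangle)^{-1}\in[\frac23,2]$. Put $s=\nabla_x\rho+\nabla_v\rho=\chi(a+b)$. By (4),
$$\tfrac13\le\|s\|\le2,\qquad\|\nabla_x\rho-\nabla_v\rho\|=\chi\|(I-2Z)(a-b)\|\le(1-\nu)\|s\|.$$
Hence $\|\nabla\rho\|\le\|s\|$, and
$$4\langle\nabla_x\rho,\nabla_v\rho\rangle\ge\big(1-(1-\nu)^2\big)\|s\|^2\ge\nu\|s\|^2>0.\tag{21}$$
Since $\nabla\Theta=\rho\nabla\rho$, this proves (iii).

(ii) By (i), $\rho$ is continuous at its zeros. Its gradient has norm at most $2$ elsewhere, so $\rho$ is $2$-Lipschitz. Thus $\Theta$ is $C^1$, with $\|\nabla\Theta\|\le2\rho$.

Let $C$ denote absolute constants, and work on $\{\rho>0\}$. The displaced pair is a $C$-Lipschitz function of $(x,v)$. So $(a,b)=\nabla g_{12}/(2\rho)$ is bounded and has local Lipschitz modulus at most $C/\rho$. The same holds for $\rho/W$ and $t/W$, because $W\ge\rho$. By (19) and (20), it then holds for $\nabla\rho$. Therefore $\nabla\Theta=\rho\nabla\rho$ has local Lipschitz modulus at most $C$.

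This proves the Lipschitz estimate along any segment that avoids $\{\rho=0\}$. If a segment $[p,p']$ contains a zero $p_0$ of $\rho$, then
$$\|\nabla\Theta(p)-\nabla\Theta(p')\|\le4\|p-p_0\|+4\|p'-p_0\|=4\|p-p'\|.$$

(iv) Write $\nabla\theta=\rho\xi$, where $\xi=\nabla_x\rho+\nabla F(x)^\top\nabla_v\rho$. By (3) and (21),
$$\|\xi\|\,\|s\|\ge\langle\xi,\nabla_v\rho\rangle\ge\tfrac\nu4\|s\|^2.$$
So $\|\xi\|\ge\nu/12$, which is (17). Under the additional hypotheses, $m\|\nabla_v\rho\|^2\le\langle\xi,\nabla_v\rho\rangle$. Hence $\|\nabla_v\rho\|\le\|\xi\|/m$ and $\|\nabla_x\rho\|\le(1+L/m)\|\xi\|$. Adding these bounds gives $\frac13\le\|s\|\le(1+m+L)\|\xi\|/m$, which is (18).

(v) In this case $\omega$ and $\zeta$ are positively homogeneous of degree one. By uniqueness in (16), so is $\rho$. ∎

## 4. The scaled descent algorithm for VI/MVI/EP

We apply scaled gradient projection [27] to one of two objectives.

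- **(M1)** $f=\frac12\psi^2$, over any set $X$ allowed by Assumption 2.1.
- **(M2)** $f=\theta$ with $R>0$, over $X=\mathbb R^n$.

The step-size rule is the modified non-monotone rule of [1], attributed there to Ansari et al. Its moving average goes back to Zhang and Hager [28]. Unlike the gap in [1], the objective $f$ does not depend on the scaling matrix.

> **Algorithm 1.** Choose $x_0\in X$, $\delta_1,\sigma\in(0,1)$, $\delta_2\ge0$, $\lambda_{\max}\in(0,1]$, $\eta_{\max}\in[0,1)$, $\mu\ge1$ and $0<\alpha_{\min}\le\alpha_{\max}$. Set $\mathcal T_0=f(x_0)$. For $k=0,1,\dots$:
>
> 1. Pick any $\mathcal D_k\in\mathfrak D_\mu$ and $\alpha_k\in[\alpha_{\min},\alpha_{\max}]$. Compute
> $$d_k=P_{X,\mathcal D_k^{-1}}\big(x_k-\alpha_k\mathcal D_k\nabla f(x_k)\big)-x_k,\qquad\Delta_k=-\langle\nabla f(x_k),d_k\rangle.$$
> Stop if $d_k=0$.
> 2. Let $\lambda_k$ be the first of the numbers $\min\{\Delta_k/\|d_k\|^2,\lambda_{\max}\}\,\sigma^j$, $j=0,1,\dots$, that satisfies
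> $$f(x_k+\lambda_kd_k)\le\mathcal T_k-\delta_1\lambda_k\Delta_k-\delta_2\lambda_k^2\|d_k\|^2.\tag{22}$$
> 3. Set $x_{k+1}=x_k+\lambda_kd_k$. Pick $\eta_{k+1}\in[0,\eta_{\max}]$ and set $\mathcal T_{k+1}=\eta_{k+1}\mathcal T_k+(1-\eta_{k+1})f(x_{k+1})$.

Each gradient needs one product with $\nabla F(x_k)^\top$. No relation between consecutive scaling matrices is imposed.

## 5. Convergence analysis

If the algorithm stops, $x_k$ is stationary, and it is a solution by Theorem 3.4 or 3.7. We therefore assume that it does not stop, and write $f_k=f(x_k)$.

The vector $d_k$ minimizes $\langle\nabla f(x_k),e\rangle+\frac1{2\alpha_k}\langle e,\mathcal D_k^{-1}e\rangle$ subject to $x_k+e\in X$. Its optimality condition and its minimality give, respectively,
$$\Delta_k\ge\frac{\|d_k\|^2}{\mu\alpha_{\max}},\qquad\Delta_k\ge-\langle\nabla f(x_k),e\rangle-\frac{\mu\|e\|^2}{2\alpha_{\min}}\quad\text{if }x_k+e\in X.\tag{23}$$
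In particular, $\|d_k\|\le\mu\alpha_{\max}\|\nabla f(x_k)\|$, and the first trial steps are bounded away from zero.

**Lemma 5.1 (Line search).**

(i) The line search terminates, $f_k\le\mathcal T_k$, and $\mathcal T_k$ is nonincreasing. The sequences $f_k$ and $\mathcal T_k$ have the same limit, and $\sum_k\lambda_k\Delta_k<\infty$.

(ii) Suppose that $\{x_k\}$ is bounded, $F\in C^{1,1}$, and $\Delta_k\ge cf_k^{\,p}$ for some $c>0$ and all large $k$. If $p=2$, then $f_k=O(1/k)$. If $p=1$, then $f_k\to0$ R-linearly.

**Proof.** (i) If $f_k\le\mathcal T_k$, then (22) holds for all small steps, because $\Delta_k>0$. The accepted step gives $f_{k+1}\le\mathcal T_{k+1}\le\mathcal T_k$, which closes the induction. Moreover,
$$\mathcal T_k-\mathcal T_{k+1}\ge(1-\eta_{\max})(\mathcal T_k-f_{k+1})\ge(1-\eta_{\max})\,\delta_1\lambda_k\Delta_k.\tag{24}$$
Since $\mathcal T_k\ge0$, the remaining claims follow.

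(ii) The points $x_k$ and $x_k+d_k$ lie in a compact convex subset of $X$. By Proposition 3.2(iv) or Theorem 3.7(ii), $\nabla f$ has a Lipschitz constant $L_f$ on that set. By the descent lemma and (23), the test (22) holds for every step $\lambda\le1$ with
$$\lambda\le\frac{1-\delta_1}{\mu\alpha_{\max}(L_f/2+\delta_2)}.$$
Hence $\lambda_k\ge\lambda_{\min}>0$. Applying (24) at $k$ and $k+1$ gives, for large $k$,
$$\mathcal T_k-\mathcal T_{k+2}\ge(1-\eta_{\max})\big(\mathcal T_k-f_{k+1}+\delta_1\lambda_{\min}c\,f_{k+1}^{\,p}\big).$$
One of the nonnegative numbers $\mathcal T_k-f_{k+1}$ and $f_{k+1}$ is at least $\mathcal T_k/2$. Since $\mathcal T_k\le\mathcal T_0$, we obtain $\mathcal T_{k+2}\le\mathcal T_k-c'\mathcal T_k^{\,p}$ for some $c'>0$. For $p=1$ this is geometric decay. For $p=2$ it gives $1/\mathcal T_{k+2}\ge1/\mathcal T_k+c'$. ∎

### 5.1 Variable metric

**Theorem 5.2 (Global convergence, M1).** Suppose $S\ne\emptyset$, and run Algorithm 1 with (M1).

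(i) $\psi(x_k)\to0$, and every accumulation point of $\{x_k\}$ solves (MVI).

(ii) If $S$ is bounded, then $\{x_k\}$ is bounded and $\operatorname{dist}(x_k,S)\to0$.

(iii) If $\{x_k\}$ is bounded and $F\in C^{1,1}$, then $\psi(x_k)=O(1/\sqrt k)$.

**Proof.** Fix $x^*\in S$, and put $B_k=\|x_k-x^*\|+\Lambda$. By Theorem 3.4, $\|y(x_k)-x_k\|\le B_k$ and $\langle\nabla f(x_k),y(x_k)-x_k\rangle\le-2f_k$. In (23) take $e=s(y(x_k)-x_k)$ with $s=\min\{1,2\alpha_{\min}f_k/(\mu B_k^2)\}$. This gives
$$\Delta_k\ge sf_k=\min\Big\{f_k,\ \frac{2\alpha_{\min}f_k^2}{\mu B_k^2}\Big\}.\tag{25}$$

(i) Suppose that $\lim f_k>0$. Then (25) gives $\Delta_k\ge c(1+\|x_k\|)^{-2}$ for some $c>0$. The geometric mean of this bound and the first bound in (23) gives $\Delta_k\ge c'\|d_k\|/(1+\|x_k\|)$. By Lemma 5.1(i), the numbers
$$\epsilon_k=\frac{\|x_{k+1}-x_k\|}{1+\|x_k\|}$$
are summable. Since $1+\|x_{k+1}\|\le(1+\epsilon_k)(1+\|x_k\|)$, the iterates are bounded.

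Consequently $\{d_k\}$ is bounded and $\inf_k\Delta_k>0$. By uniform continuity of $\nabla f$ on compact subsets of $X$, the test (22) holds for all steps below a threshold independent of $k$. So $\inf_k\lambda_k>0$, which contradicts $\sum_k\lambda_k\Delta_k<\infty$. Hence $f_k\to0$. Accumulation points lie in $S$ because $\psi$ is continuous.

(ii) The iterates stay in a sublevel set of $\psi$, which is bounded by Theorem 3.4(iii). Now apply (i).

(iii) The sequences $B_k$ and $f_k$ are bounded, so (25) gives $\Delta_k\ge cf_k^2$. Apply Lemma 5.1(ii). ∎

**Theorem 5.3 (Residual and R-linear rates, M2).** Let $F\in C^{1,1}$, run Algorithm 1 with (M2), and suppose that $\{x_k\}$ is bounded. Boundedness is automatic if $K$ is bounded, or if $F$ is strongly monotone and Lipschitz.

(i) $\|r(x_k,F(x_k))\|=O(1/\sqrt k)$.

(ii) If $\nabla F(x^*)$ has a positive definite symmetric part at some $x^*\in S$, then $x_k\to x^*$ R-linearly.

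**Proof.** We first record a standard error bound. For $x^*\in S$ and $r=r(x,F(x))$, relation (2) and monotonicity of $\partial h$ give
$$\langle r-F(x)+F(x^*),\,x-x^*-r\rangle\ge0.$$
If $F$ is $m$-strongly monotone and $L$-Lipschitz on a set containing $x$ and $x^*$, it follows that
$$\|x-x^*\|\le\tfrac{1+L}m\,\|r\|.\tag{26}$$
Also $\operatorname{dist}(x,K)\le\|r\|$. These two bounds, Theorem 3.7(i) and $f_k\le\mathcal T_0$ prove the claims about boundedness.

Taking $e=-\alpha_{\min}\nabla f(x_k)/\mu$ in (23) gives
$$\Delta_k\ge\frac{\alpha_{\min}}{2\mu}\|\nabla f(x_k)\|^2.$$
Since $R>0$ and the iterates are bounded, (17) yields $\Delta_k\ge cf_k^2$. Lemma 5.1(ii) and Theorem 3.7(i) prove (i).

For (ii), a second solution $x'\neq x^*$ would satisfy $\langle F(x')-F(x^*),x'-x^*\rangle\le0$. Integrating $\nabla F$ along $[x^*,x']$ shows that this quantity is positive. So $S=\{x^*\}$, and $x_k\to x^*$ by (i). Near $x^*$, inequalities (18) and (26) hold with fixed $m$ and $L$. Lemma 5.1(ii) with $p=1$ gives R-linear decay of $f_k$, and (26) transfers it to the iterates. ∎

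### 5.2 A derivative-free step

A faster rate comes from making the step along $y(x)-x$ implicit. We solve the implicit equation by a contraction, as in Nemirovski's conceptual prox-method [29]. In this subsection $F$ is monotone on $X$ but need not be differentiable, and $x^*\in S$ is fixed. The bound $w(z(x))\le2\Lambda^2$ remains valid, since its proof uses only (8) and (13).

**Lemma 5.4.** Let $x\in X$, $\tau=\psi(x)>0$, $\lambda\in(0,1]$ and $\hat v\in\mathbb R^n$. Put
$$\hat y=\operatorname{prox}_{h/\tau}(-\hat v/\tau),\qquad x^+=x+\lambda(\hat y-x).$$
If $\|F(x^+)-\hat v\|^2\le\lambda\tau^2/2$, then
$$\psi(x^+)\le\Big(1-\frac\lambda{8\Lambda^2}\Big)\psi(x),\qquad\|\hat y-x^*\|\le\Lambda+2.$$

**Proof.** Write $v=F(x)$, $v^+=F(x^+)$ and $\ell^+(y,u)=\ell(x^+,v^+;y,u)$. We have $x^+-\hat y=(1-\lambda)(x-\hat y)$, and monotonicity gives $\langle x-\hat y,v^+-v\rangle\le0$. Since the bracket in (5) is nonnegative, every $u\in\operatorname{dom}h^*$ satisfies
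$$\ell^+(\hat y,u)\le(1-\lambda)\,\ell(x,v;\hat y,u)\le(1-\lambda)\,\tau\,w(\hat y,u).$$
The point $\hat y$ minimizes the $\tau$-strongly convex function $\langle\hat v,\cdot\rangle+h+\frac\tau2\|\cdot\|^2$. So for every $y$,
$$\begin{aligned}\ell^+(y,u)-\ell^+(\hat y,u)&=\langle v^+,\hat y-y\rangle+h(\hat y)-h(y)\\&\le\tau\big(w(y,u)-w(\hat y,u)\big)+\langle v^+-\hat v,\hat y-y\rangle-\tfrac\tau2\|\hat y-y\|^2.\end{aligned}$$
Adding the two estimates and using $w\ge\frac12$ gives
$$\ell^+(y,u)\le\tau w(y,u)-\tfrac{\lambda\tau}2+\|v^+-\hat v\|\,\|\hat y-y\|-\tfrac\tau2\|\hat y-y\|^2.\tag{27}$$
The last two terms sum to at most $\|v^+-\hat v\|^2/(2\tau)\le\lambda\tau/4$. If $\psi(x^+)>0$, evaluate (27) at $z(x^+)$ and divide by $w(z(x^+))\le2\Lambda^2$. This proves the first claim, which is trivial if $\psi(x^+)=0$.

For the second claim, evaluate (27) at $z^*$, where $\ell^+\ge0$ by (13). With $s=\|\hat y-x^*\|$ and $\|v^+-\hat v\|\le\tau$, we obtain $s^2\le\Lambda^2+2s$. Hence $s\le\Lambda+2$. ∎

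Now let $F$ be $L$-Lipschitz on $X$. The *implicit step* from $x$ uses $\lambda=\min\{1,\tau/(2L)\}$. It starts from $\hat v=F(x)$ and replaces $\hat v$ by $F(x^+)$ until the test in Lemma 5.4 holds.

**Theorem 5.5 (Operator complexity).** Let $\{x_k\}\subset X$ satisfy $\psi(x_{k+1})\le\psi(x_k^+)$, where $x_k^+$ is the implicit step from $x_k$. Then $\psi(x_k)\le\varepsilon$ after at most
$$\frac{16L\Lambda^2}{\varepsilon}+8\Lambda^2\log^+\frac{\psi(x_0)}{2L}+2$$
steps. If $S$ is bounded, or if $x_{k+1}=x_k^+$ for all $k$, each of these implicit steps uses $O(\log\varepsilon^{-1})$ evaluations of $F$.

**Proof.** While $\psi(x_k)>2L$, Lemma 5.4 reduces $\psi$ by the factor $1-1/(8\Lambda^2)$. Afterwards, $1/\psi$ grows by at least $1/(16L\Lambda^2)$ per step. This gives the step count.

The map $\hat v\mapsto F(x^+)$ is Lipschitz with constant $\lambda L/\tau\le\frac12$. After $j$ replacements,
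$$\|F(x^+)-\hat v\|\le2^{-j}\lambda L\,\|y(x)-x\|.$$
So the test holds once $2^j\ge(\|x-x^*\|+\Lambda)\sqrt{L/\tau}$. It remains to see that the iterates are bounded. If $S$ is bounded, this follows from Theorem 3.4(iii), whose proof in that direction uses only continuity and monotonicity of $F$. If $x_{k+1}=x_k^+$, it follows from $\|\hat y-x^*\|\le\Lambda+2$. ∎

By (15), the resulting $O(\varepsilon^{-1}\log\varepsilon^{-1})$ bound applies to the classical gap on bounded sets. In high dimension, deterministic first-order methods need $\Omega(\varepsilon^{-1})$ evaluations already for bilinear saddle-point problems [30]. Upper bounds of this order are known for anchored methods [31]. What Theorem 5.5 adds is that the bound comes from descent on one fixed function, with no memory between steps. A Newton or quasi-Newton trial point can therefore replace $x_k^+$ whenever its value of $\psi$ is smaller.

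### 5.3 Equilibrium problems

**Corollary 5.6.** Let $G$ be as in Remark 2.2, monotone on $X\times X$, and of class $C^3$.

(i) If $X=K$ is bounded, Algorithm 1 with (M1) gives $\max_{y\in K}\{-G(x_k,y)\}=O(1/\sqrt k)$.

(ii) Suppose that $X=\mathbb R^n$, $G$ is strongly monotone, and either $K$ is bounded or $x\mapsto\nabla_2G(x,x)$ is Lipschitz. Then Algorithm 1 with (M2) converges R-linearly to the solution of (EP).

**Proof.** In both cases the associated VI is solvable [14]. For (i), combine $-G(x,y)\le\langle F(x),x-y\rangle$ with (15) and Theorem 5.2. For (ii), combine Remark 2.2 with Theorem 5.3. ∎

Part (ii) obtains an R-linear equilibrium rate from a gap error bound, which [1] lists as open. It does so for $\theta$ and for globally defined $G$, and makes no claim about descent on Mastroeni's gap.

## 6. Sharpness

In this section $\varphi=0$. It is noted in [1] that the descent property of the regularized gap fails for pseudomonotone operators. The next result shows that every pointwise merit function fails for them.

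**Proposition 6.1 (Pseudomonotone operators).** Let $K$ contain at least two points, and let $P$ be any pointwise merit function. There are a $C^\infty$ strongly pseudomonotone operator $F$ and a non-solution $\bar x\in K$ at which the gradient of $P(x,F(x))$ vanishes.

**Proof.** Choose $\bar x\in K$ and $v$ with $-v\notin\partial h(\bar x)$. The function $s\mapsto P(\bar x,sv)$ is positive for $s>0$ and vanishes at $s=0$, so its derivative is nonzero at some $s>0$. After rescaling $v$, the gradient $(a,b)$ of $P$ at $(\bar x,v)$ satisfies $\langle v,b\rangle\ne0$. Set
$$e=-\frac{a+b}{\langle v,b\rangle},\qquad F(x)=\Big(1+\tfrac12\tanh\big(2\langle e,x-\bar x\rangle\big)\Big)(x-\bar x+v).$$
The scalar factor exceeds $\frac12$. Hence $\langle F(y),x-y\rangle\ge0$ implies $\langle F(x),x-y\rangle\ge\frac12\|x-y\|^2$, which is strong pseudomonotonicity. We have $F(\bar x)=v$, so $\bar x$ is not a solution. Finally, $\nabla F(\bar x)=I+ve^\top$, and the gradient at $\bar x$ is $a+b+\langle v,b\rangle e=0$. ∎

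When all convex sets and all constant shifts of the operator are allowed, monotonicity is exactly the right hypothesis.

**Proposition 6.2 (Characterization of monotonicity).** A $C^1$ operator $F$ on $\mathbb R^n$ is monotone if and only if, for every nonempty compact convex $K$ and every $q\in\mathbb R^n$, the solution set of the VI for $F+q$ on $K$ is the zero set of a coercive $C^1$ function $f\ge0$ with no other stationary points.

**Proof.** If $F$ is monotone, take $f=\theta$. It is coercive because $\|r\|\ge\operatorname{dist}(x,K)$.

Otherwise, choose $\bar x$ and $d$ with $\langle d,\nabla F(\bar x)d\rangle<0$. Put $q=-F(\bar x)$ and $K=[\bar x-\epsilon d,\bar x+\epsilon d]$. For small $\epsilon$, the function $s\mapsto\langle F(\bar x+sd)+q,d\rangle$ is strictly decreasing on $[-\epsilon,\epsilon]$. The solutions are then the midpoint and the two endpoints of $K$. By the mountain pass theorem [32], a coercive nonnegative $C^1$ function with two isolated zeros has a stationary point with positive value. ∎

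Inequalities (12) and (17) have the form $\|\nabla p\|\ge c\,p$ on bounded sets. No smaller power of $p$ is possible uniformly over monotone problems with bounded data.

**Proposition 6.3 (Optimal exponent).** Let $K$ be the ball of radius $2$ about the origin, let $P$ be any pointwise merit function, and let $\beta<1$. There is no $c>0$ such that $p(x)=P(x,F(x))$ satisfies $\|\nabla p\|\ge c\,p^\beta$ on the unit ball for all constant operators $F$ with $0<\|F\|\le1$.

**Proof.** Let $F\equiv v\ne0$, so that $p>0$ on the unit ball. The function $p(x)^{1-\beta}+2p(0)^{1-\beta}\|x\|^2$ is larger on the unit sphere than at the origin. It therefore has an interior minimizer $x$, at which
$$(1-\beta)\,p(x)^{-\beta}\,\|\nabla p(x)\|\le4P(0,v)^{1-\beta}.$$
The right side tends to zero as $v\to0$. ∎

## 7. Conclusion

Every smooth monotone mixed variational inequality or equilibrium problem has a smooth objective function that needs one operator value per evaluation and whose stationary points are its solutions. The feasible set can be any closed convex set, and on cones the function is given by (1). With this objective, variable metrics and non-monotone line searches can be used together without strong monotonicity and without control on the changes of the metric. Propositions 6.1 and 6.2 show that monotonicity is the natural limit of such reformulations.

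Three questions remain open. First, when the solution set is unbounded, Theorem 5.2 gives $\psi(x_k)\to0$ but does not give bounded iterates. Second, outside the conic case each value of $\psi$ requires a scalar equation, and we do not know whether a fixed number of projections can suffice. Third, we do not know whether a memoryless descent step can avoid the logarithm in Theorem 5.5. The numerical behaviour of the two functions has not been studied here.
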